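\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Preg}{\mathcal{P}_{\rm reg}}
\newcommand{\Pcls}{\mathcal{P}_{\rm cls}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Risk Bounds for Interpolated Nearest Neighbor Algorithms under Irregular Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolated nearest neighbor rules fit noisy data exactly. They are known to be minimax optimal when the covariate density is bounded above and below on a regular compact set. We drop these assumptions and determine the worst-case risk up to constants, in regression and in classification, as a function of the sample size, the number of neighbors, the weight function and the tails of the design. In regression, the logarithmic weights of Xing, Song and Cheng keep the optimal rate exactly under a finite entropy condition, and polynomial weights have a sharp critical exponent. In classification, every fixed weight function in the family we study loses the optimal rate. Choosing one exponent from the unlabeled sample removes this loss. The resulting classifier satisfies the usual nearest neighbor bounds for every atomless design on every separable metric space, up to an additive term of order $1/n$ that no continuous interpolant can avoid.
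\end{abstract}

\section{Introduction}

Large neural networks can fit every training label and still predict well (\citealp{zhang2016}). The interpolated nearest neighbor algorithm (interpolated-NN) of \citet{belkin2018} is one of the simplest methods for which such behavior can be proved. If $R_j$ is the distance from $x$ to its $j$th nearest training point $X_{(j)}$, with response $Y_{(j)}$, the estimator and the classifier are
\begin{equation}\label{def}
\widehat\eta(x)=\sum_{j=1}^k W_jY_{(j)},\qquad W_j=\frac{\phi(R_j/R_{k+1})}{\sum_{i=1}^k\phi(R_i/R_{k+1})},\qquad \widehat g(x)=1\{\widehat\eta(x)\ge1/2\}.
\end{equation}
The function $\phi$ is infinite at zero, so that $\widehat\eta(x)\to Y_i$ as $x\to X_i$.

For weights such as $\phi(t)=1-b\log t$, \citet{xing2018} obtained the optimal rates $n^{-2\alpha/(2\alpha+d)}$ in regression and $n^{-\alpha(1+\beta)/(2\alpha+d)}$ in classification, where $\alpha$ is the smoothness and $\beta$ the margin exponent. For $\phi(t)=t^{-\kappa}$, the regression rate is due to \citet{belkin2018} when $\kappa<d/2$. On a smaller range of $\kappa$, \citet{xing2022} proved the classification rate and computed leading constants. \citet{belkin2019} and \citet{chhor2024} proved optimality of singular kernel and local polynomial estimators. All these proofs use a density that is bounded above and below. Under weaker conditions, the Hilbert kernel estimate is known to be consistent (\citealp{devroye1998,wang2022}), and one can force interpolation by adding narrow spikes to a histogram (\citealp{mucke2019}). Neither approach gives the rate of (\ref{def}).

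The traditional $k$-NN needs much less. Its rates are known on metric spaces and for unbounded or sparse designs (\citealp{kohler2006,CD14,gadat2016,doring2018,zhao2019}). \citet{xing2018} asked whether their theorems also extend to unbounded supports and to metric spaces such as Riemannian manifolds. We answer both questions, and the answer depends on the task.

For regression, Theorem \ref{thm:reg} gives the worst-case mean squared error of (\ref{def}), with no lower or upper bound on the density and no condition on the shape of its support. Under the moment condition used for $k$-NN, the logarithmic weights are optimal as soon as the density $f$ satisfies $\int f\log_+f<\infty$. Corollary \ref{cor:reg} shows that no weaker condition on the distribution of $f(X)$ suffices.

For classification, Theorem \ref{thm:cls} gives the worst-case excess risk. Once the density may be small, the logarithmic weights lose exactly a factor $\log n$ in sample size, and polynomial weights lose a power of $n$. This happens even for bounded densities on a bounded set. Theorem \ref{thm:cal} removes the loss by replacing $\phi(t)$ with $\phi(t^{\widehat\theta})$ for a data-driven $\widehat\theta\in(0,1]$. It extends the excess risk bound of \citet{xing2018} to all atomless designs on separable metric spaces, with no growth condition on $\phi$. On regular designs, with logarithmic weights and a large enough calibration threshold, the new classifier equals theirs with high probability.

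\section{Interpolated-NN Algorithm and Model Assumptions}

Let $(\mathcal X,\rho)$ be a separable metric space, with closed balls $B(x,r)$ and open balls $B^\circ(x,r)$. The test pair $(X,Y)$ and the training pairs $(X_i,Y_i)_{i\le n}$ are iid. The law $\mu$ of $X$ is atomless, so all covariates are almost surely distinct. Ties in distance are broken by index. Throughout, $n\ge4$ and $1\le k\le n/2$, and $R_j$ and $W_j$ are evaluated at $x=X$ unless we say otherwise. Put $\eta(x)=\E(Y|X=x)$. In classification, $Y\in\{0,1\}$ and $g=1\{\eta\ge1/2\}$. The two risks are
\[
\MSE=\E(\widehat\eta(X)-\eta(X))^2,\qquad \Reg=P(\widehat g(X)\ne Y)-P(g(X)\ne Y).
\]
We use the following assumptions.
\begin{enumerate}
\item[A.0] Weights: $\phi:(0,1]\to[1,\infty)$ is continuous and nonincreasing, $\phi(0+)=\infty$, and $\phi(st)\le C_\phi s^{-\kappa}\phi(t)$ for all $s,t\in(0,1]$, where $0<\kappa<d/2$.
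\item[A.1] Response: $0\le\eta\le1$ and ${\rm Var}(Y|X)\le\bar\sigma^2$.
\item[A.2] Smoothness: $|\eta(x)-\eta(x')|\le A\rho(x,x')^\alpha$ on the support of $\mu$, where $0<\alpha\le1$.
\item[A.3] Space and tail: there is a Borel measure $\lambda$ with $C_\lambda^{-1}r^d\le\lambda(B(x,r))\le C_\lambda r^d$ for all $x\in\mathcal X$ and $0<r\le{\rm diam}\,\mathcal X$. For some $o\in\mathcal X$ and $q\in(0,\infty]$,
\[P(\rho(X,o)>Mm^{-1/q})\le m\quad\text{for all }m\in(0,1].\]
\item[A.4] Density: $\mu$ has a density $f$ with respect to $\lambda$, and $P(f(X)>h(m))\le m$ for all $m\in(0,1]$, where $h:(0,1]\to[1,\infty)$ is nonincreasing.
\item[A.5] Margin: $P(0<|\eta(X)-1/2|\le t)\le Bt^\beta$ for all $t>0$, where $\beta>0$.
\end{enumerate}
Assumption (A.0) covers $1-b\log t$ for all $b>0$ and $t^{-\kappa}$ for all $0<\kappa<d/2$. Any bounded $\eta$ can be rescaled to satisfy (A.1). The first part of (A.3) concerns the ambient space only. It holds for $\R^d$ with any norm and for compact Riemannian manifolds. The second part follows from a finite $q$th moment, and $q=\infty$ means bounded support. Every density satisfies (A.4) with
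\begin{equation}\label{hf}
h(m)=\inf\{t\ge1:P(f(X)>t)\le m\},\qquad\text{and then}\qquad\int_0^1\log h(m)\,dm=\int f\log_+f\,d\lambda .
\end{equation}
Assumption (A.5) is the margin condition in the form of \citet{audibert2007}.

Following \citet{CD14} and \citet{doring2018}, we sometimes measure smoothness in terms of $\mu$:
\begin{enumerate}
\item[A.2$'$] $|\eta(x)-\eta(x')|\le A\,\mu(B^\circ(x,\rho(x,x')))^{\alpha/d}$ on the support of $\mu$.
\end{enumerate}
Call a design \emph{regular} if $\mu(B(x,r))\asymp r^d$ uniformly over $x$ in its support and $r$ up to the diameter of the support. This is the setting of the earlier rate results for (\ref{def}). For regular designs, (A.2) implies (A.2$'$) with another constant.

Our lower bounds are Euclidean. Take $\mathcal X=\R^d$, Lebesgue measure, $o=0$, $M\ge4\sqrt d$ and $\bar\sigma^2\ge1/4$. Let $\Preg$ be the class of distributions satisfying (A.1)--(A.4), and let $\Pcls$ be the subclass with binary labels that also satisfies (A.5). Positive constants $c,C$ may depend on $\phi$ and on the numerical parameters in the assumptions. They do not depend on $n$, $k$, the distribution or, except in Section \ref{sec:ex}, the function $h$.

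The results are expressed through one function of the weights. For $z\ge1$, write $\psi(z)=\phi(z^{-1/d})$ and define
\[
\Lambda(z)=\text{the smallest solution $u\ge1$ of }\ \psi(zu)=u .
\]
A solution exists because $\psi$ is continuous, $\psi\ge1$ and $\psi(zu)=o(u)$. We have $\psi(zu)\ge u$ for $1\le u\le\Lambda(z)$. Also $\Lambda$ is nondecreasing, and $\Lambda(z)\ge\psi(z)\to\infty$. Direct calculation gives
\begin{equation}\label{Lam}
\Lambda(z)\asymp1+\log z\quad\text{if }\phi(t)=1-b\log t,\qquad\Lambda(z)=z^{\kappa/(d-\kappa)}\quad\text{if }\phi(t)=t^{-\kappa}.
\end{equation}
Finally, put $\chi=1+d/q$ and define two nonincreasing functions on $(0,1]$:
\begin{equation}\label{eps}
L(m)=\Lambda\big(h(m)m^{-\chi}\big),\qquad
\eps(m)=\min\bigg\{1,\ \Big(\frac{k}{nm^{\chi}}\Big)^{\alpha/d}+\sqrt{\frac{L(m)}{k}}\bigg\}.
\end{equation}

\section{Main Results}

We show that $\eps(m)$ is, in the worst case, the size of the error on the hardest fraction $m$ of the test points. Both risks are then integrals involving $\eps$.

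\subsection{When Over-Fitting Hurts}

Here is the heuristic meaning of $\Lambda$. Suppose that the design consists locally of small clusters, inside which the density is $z$ times its local average. If the cluster of $x$ holds a fraction $1/u$ of its $k$ neighbors, each of those neighbors has unnormalized weight about $\psi(zu)$. They carry a constant share of the total weight when $\psi(zu)\ge u$. The effective number of neighbors can therefore fall from $k$ to $k/\Lambda(z)$. A part of the design with mass $m$ can have density $h(m)$ and be scattered over a volume $m^{-d/q}$, which gives $z=h(m)m^{-\chi}$. \citet{barzilai2025} studied a related localization of inverse distance weights whose exponent exceeds the dimension.

The formal analysis starts from three random variables:
\[
\omega=\max_{j\le k}|\eta(X_{(j)})-\eta(X)|,\qquad V=\sum_{j=1}^kW_j^2,\qquad\zeta=\omega+\sqrt V\le2 .
\]
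The next lemma collects standard arguments; compare \citet{audibert2007} and \citet{CD14}.

\begin{lemma}\label{lem:basic}
Let the $W_j$ be any nonnegative weights that sum to one and depend only on the covariates.
\begin{enumerate}
\item[(a)] Under (A.1), $\MSE\le\E\omega^2+\bar\sigma^2\E V$.
\item[(b)] In classification under (A.5), $\Reg\le C\delta^{1+\beta}+C\,\E[\zeta1\{\zeta>\delta\}]$ for every $\delta>0$.
\item[(c)] Under (A.2$'$), $P(\omega>A(2k/n)^{\alpha/d})\le e^{-k/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given all covariates, the responses are independent, the bias is at most $\omega$ and the variance is at most $\bar\sigma^2V$. This proves (a).

For (b), put $D=|\eta(X)-1/2|$, so that $\Reg=2\E[D1\{\widehat g(X)\ne g(X)\}]$. If $D\ge2\zeta$, an error requires $\widehat\eta(X)$ to deviate from its conditional mean by at least $D/2$ in a given direction. By Hoeffding's inequality, this has conditional probability at most $e^{-D^2/(2\zeta^2)}$. Hence $e^2e^{-D^2/(2\zeta^2)}$ bounds the conditional error probability in all cases. On $\{\zeta>\delta\}$, use $De^{-D^2/(2\zeta^2)}\le\zeta$. On $\{\zeta\le\delta\}$, use
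\[
\E\big[De^{-D^2/(2\delta^2)}\big]\le B\sum_{i\ge0}((i+1)\delta)^{1+\beta}e^{-i^2/2}\le C\delta^{1+\beta}.
\]

For (c), condition on $X$. Each $X_i$ satisfies $\mu(B^\circ(X,\rho(X,X_i)))\le2k/n$ with probability at least $2k/n$. By Chernoff's bound, at least $k$ points do so with probability at least $1-e^{-k/4}$. In that case the $k$ nearest points do.
\end{proof}

\subsection{Regression}

We need two lemmas, both proved in the appendix. The first controls all upper quantiles of the neighbor distance and of $V$.

\begin{lemma}\label{lem:quant}
For every $m\in(0,1]$:
\begin{enumerate}
\item[(a)] under (A.3), $P\big(R_{k+1}^d>k/(nm^\chi)\big)\le Cm$;
\item[(b)] under (A.0), (A.3) and (A.4), $P\big(V>2L(m)/k\big)\le Cm$.
\end{enumerate}
\end{lemma}

The second provides a building block on which these bounds are attained.

\begin{lemma}\label{lem:block}
Assume (A.0) and $\mathcal X=\R^d$. There are positive constants $c$, $c_1$ and $c_2\le\min(1/4,A/2)$ with the following property. Let $G$ be a cube of side $s$, and suppose that $0<w<1$, $H\ge2w/s^d$, $k\le c_1nw$ and
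\[
0<\Delta\le c_2\min\bigg\{1,\ \Big(\frac{ks^d}{nw}\Big)^{\alpha/d}+\sqrt{\frac{\Lambda(Hs^d/w)}{k}}\bigg\}.
\]
Then there are a measure on $G$ with mass $w$ and density at most $H$, and a function $\eta$ on its support with values in $\{1/2-\Delta,1/2+\Delta\}$ satisfying (A.2), such that
\begin{equation}\label{block}
P\big(X\in G,\ \eta(X)=1/2+\Delta,\ \widehat\eta(X)<1/2\big)\ge cw
\end{equation}
for every distribution with binary labels that agrees with them on $G$ and has its remaining mass at distance greater than $\sqrt d\,s$ from $G$.
\end{lemma}

By (\ref{block}), such a block contributes at least $cw\Delta^2$ to the MSE and at least $cw\Delta$ to the regret.

\begin{theorem}[Worst-Case Risk of Interpolated-NN Regression]\label{thm:reg}
Under (A.0)--(A.4),
\[
\MSE\le C\int_0^1\eps(m)^2\,dm .
\]
If $q<\infty$, there is a constant $c_0>0$ such that, for all $k\le c_0n$,
\[
\sup_{\Preg}\MSE\asymp\int_0^1\eps(m)^2\,dm .
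\]
\end{theorem}

\begin{proof}
We first record an integration rule. Let $v$ be nonincreasing, and suppose that $P(Z>v(m))\le Cm$ for all $m\in(0,1]$, with $C\ge1$. Then, for every nondecreasing $F\ge0$,
\begin{equation}\label{integrate}
\E F(Z)\le C\int_0^1F(v(m))\,dm .
\end{equation}
Indeed, let $m_t$ be the length of the interval $\{m:F(v(m))>t\}$. For $m\in(m_t,1]$, the event $F(Z)>t$ implies $Z>v(m)$. Thus $P(F(Z)>t)\le Cm_t$, and we integrate over $t$.

Since $\omega\le AR_{k+1}^\alpha$ and $\zeta\le2$, Lemma \ref{lem:quant} gives, with $C_1=\max(2,A)$,
\begin{equation}\label{zeta}
P(\zeta>C_1\eps(m))\le Cm,\qquad0<m\le1 .
\end{equation}
The upper bound follows from Lemma \ref{lem:basic}(a) and (\ref{integrate}).

For the lower bound we place one block at each scale. The construction has two parameters, $m_0\in(0,1]$ and a constant $0<c_3\le(1-4^{-q})/2$, so that it can be reused for classification. Put $K=4^q/(c_1c_3)$, where we may assume $c_1\le1$, and suppose that $m_0\ge Kk/n$. For $l\ge1$, set
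\[
m_l=m_04^{-ql},\quad s_l=m_l^{-1/q},\quad G_l=[3s_l,4s_l]^d,\quad w_l=c_3m_l,\quad H_l=h(m_l),\quad\Delta_l=c_2\eps(m_l).
\]
Let $N$ be the largest $l$ with $k\le c_1nw_l$. Then $N\ge1$ and $m_N<Kk/n$. Since $s_l^d/w_l=m_l^{-\chi}/c_3$, the hypotheses of Lemma \ref{lem:block} hold for each $l\le N$. Place the corresponding block on $G_l$. Spread the remaining mass uniformly on $G_0=[-3,-2]^d$, and set $\eta=1/2$ there.

Each $G_l$ with $l\ge1$ is at distance at least $2\sqrt d\,s_l\ge1$ from the other cubes. So (\ref{block}) applies, and (A.2) holds across cubes because $2c_2\le A$. The events $\|X\|>Mm^{-1/q}$ and $f(X)>h(m)$ can occur only on blocks with $m_l<m$, and these have total mass at most $m$. Hence the distribution belongs to $\Preg$. It satisfies
\begin{equation}\label{sums}
\MSE\ge c\sum_{l=1}^Nm_l\eps(m_l)^2,\qquad\Reg\ge c\sum_{l=1}^Nm_l\eps(m_l).
\end{equation}
Because $\eps$ is nonincreasing and $\eps(m_N)\ge K^{-\alpha/d}$, for $i\in\{1,2\}$ we have
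\begin{equation}\label{riemann}
\int_0^{m_0}\eps(m)^i\,dm\le m_N+\sum_{l=1}^Nm_{l-1}\eps(m_l)^i\le C\sum_{l=1}^Nm_l\eps(m_l)^i .
\end{equation}
Take $m_0=1$ and $c_0=1/K$ to finish the proof.
\end{proof}

The class $\Preg$ contains the uniform design on a unit cube, so no estimator improves on the rate $n^{-2\alpha/(2\alpha+d)}$ (\citealp{stone1982}). Call (\ref{def}) \emph{rate-optimal on $\Preg$} if $\sup_{\Preg}\MSE=O(n^{-2\alpha/(2\alpha+d)})$ for some sequence $k=o(n)$.

\begin{corollary}[Necessary and Sufficient Conditions]\label{cor:reg}
Assume (A.0)--(A.4).
\begin{enumerate}
\item[(i)] If $2\alpha\chi<d$, or if (A.2) is replaced by (A.2$'$), then
\[\MSE\le C\Big(\frac kn\Big)^{2\alpha/d}+\frac Ck\int_0^1L(m)\,dm .\]
For $\phi(t)=1-b\log t$, the integral can be replaced by $1+\int f\log_+f\,d\lambda$.
\item[(ii)] Let $q<\infty$. The estimator is rate-optimal on $\Preg$ if and only if $2\alpha\chi<d$ and $\int_0^1L<\infty$.
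\item[(iii)] Let $\phi(t)=1-b\log t$, $q\le\infty$ and $2\alpha\chi<d$. The estimator is rate-optimal on $\Preg$ if and only if $\int_0^1\log h<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $2\alpha\chi<d$, then $m^{-2\alpha\chi/d}$ is integrable, and (i) follows from Theorem \ref{thm:reg}. Under (A.2$'$), use Lemma \ref{lem:basic}(a) and (c), and bound $\E V$ by Lemma \ref{lem:quant}(b) and (\ref{integrate}). The statement about logarithmic weights follows from (\ref{hf}) and (\ref{Lam}). Taking $k\asymp n^{2\alpha/(2\alpha+d)}$ gives sufficiency in (ii) and (iii).

For necessity, first use a single block with $s=H=1$ and $w=1/2$ on $[3,4]^d$, together with $G_0$. For every $q\le\infty$ and $k\le c_1n/2$, this gives $\sup_{\Preg}\MSE\ge c\{(k/n)^{2\alpha/d}+1/k\}$. So rate-optimality forces $k\asymp n^{2\alpha/(2\alpha+d)}$. If $q<\infty$, Theorem \ref{thm:reg} then shows that
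\[
\int_0^1\min\{n/k,m^{-\chi}\}^{2\alpha/d}\,dm\qquad\text{and}\qquad\int_0^1\min\{k,L(m)\}\,dm
\]
stay bounded. Fatou's lemma proves (ii), and hence (iii) for $q<\infty$.

For $q=\infty$, fix $N$. Use $G_0$ and the blocks on $[3s_l,4s_l]^d$, $l\le N$, with $s_l=4^{-l}$, $w_l=s_l^d/2$, $H_l=h(s_l^d)$ and $\Delta_l=c_2\sqrt{\Lambda(H_l)/k}$. The separation of the blocks, (A.3) and (A.4) are checked as before. Since $\Delta_l\to0$ and $k/n\to0$, Lemma \ref{lem:block} applies and (A.2) holds for large $n$. Thus
\[
\liminf_{n\to\infty}\ k\sup_{\Preg}\MSE\ge c\sum_{l\le N}4^{-dl}\Lambda(h(4^{-dl})).
\]
If $\int_0^1\log h=\infty$, the right side tends to infinity with $N$.
\end{proof}

\begin{remark}
The inequality $2\alpha\chi<d$ means $d>2\alpha$ and $q>2\alpha d/(d-2\alpha)$. This is the condition of \citet{kohler2006} for the traditional $k$-NN. The only additional price of interpolation is $\int_0^1L<\infty$. Through (A.2$'$), part (i) also contains the known integrated rates for regular designs in every dimension.
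\end{remark}

\begin{remark}
The upper bounds only use that the $j$th unnormalized weight lies in $[1,\phi(R_j/R_{k+1})]$. If a nonincreasing weight function satisfies the exponential moment condition of \citet{xing2018}, then $te^{s\phi(t)}\le\int_0^1e^{s\phi}<\infty$ for some $s>0$, so $\phi(t)\le C(1-\log t)$. The entropy bound in (i) therefore holds for all such $\phi\ge1$.
\end{remark}

\subsection{Classification}

The margin condition limits the mass on which an error of a given size can change the decision. Accordingly, define
\[
m_*=\sup\{m\in(0,1]:m\le\eps(m)^\beta\}>0 .
\]

\begin{theorem}[Worst-Case Risk of Interpolated-NN Classification]\label{thm:cls}
Under (A.0) and (A.2)--(A.5),
\[
\Reg\le C\int_0^{m_*}\eps(m)\,dm .
\]
There is a constant $c_0>0$ such that, for all $k\le c_0n$,
\[
\sup_{\Pcls}\Reg\asymp\int_0^{m_*}\eps(m)\,dm\quad\text{if }q<\infty,\qquad\sup_{\Pcls}\Reg\ge c\,m_*^{1+1/\beta}\quad\text{if }q\le\infty .
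\]
\end{theorem}

\begin{proof}
Put $\delta=m_*^{1/\beta}$. Since $\eps$ is nonincreasing, $\eps(m)\ge\delta$ for $m<m_*$ and $\eps(m)\le\delta$ for $m>m_*$. In particular, $\delta^{1+\beta}\le\int_0^{m_*}\eps$. Apply Lemma \ref{lem:basic}(b) at level $C_1\delta$. By (\ref{zeta}) and (\ref{integrate}) with $F(t)=t1\{t>\delta\}$, its second term is also at most $C\int_0^{m_*}\eps$. This proves the upper bound.

Let $q<\infty$. Use the construction in the proof of Theorem \ref{thm:reg} with
\[
m_0=m_*,\qquad c_3=\tfrac12(1-4^{-q})\min(1,Bc_2^\beta).
\]
If $k/n\le c_0:=K^{-1-\alpha\beta/d}$, then $Kk/n\le K^{-\alpha\beta/d}\le\eps(Kk/n)^\beta$. So $m_*\ge Kk/n$, as the construction requires. On every block, $|\eta-1/2|\ge c_2\delta$. The blocks have total mass at most $B(c_2\delta)^\beta$, and $\eta=1/2$ on $G_0$. Hence (A.5) holds, and (\ref{sums}) and (\ref{riemann}) give the lower bound.

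For $q=\infty$, use $G_0$ and one block on $[3,4]^d$, with $w=\min(1,Bc_2^\beta)m_*/2$, $H=h(m_*/2)$ and $\Delta=c_2\delta\le c_2\eps(m_*/2)$. As above, $k\le c_1nw$ if $c_0$ is small, and the distribution belongs to $\Pcls$. Its regret is at least $cm_*\delta$.
\end{proof}

\begin{corollary}[No Fixed Weight Function Is Optimal]\label{cor:cls}
Let $\alpha\chi<d$, and put $\gamma=2+d/\alpha+\beta\chi$. For every $h$ and every $q\le\infty$, the minimax regret on $\Pcls$ is of order $n^{-(1+\beta)/\gamma}$. In contrast, for every $\phi$ satisfying (A.0) and every sequence $k=o(n)$,
\[
n^{(1+\beta)/\gamma}\sup_{\Pcls}\Reg\to\infty .
\]
\end{corollary}

\begin{proof}
The minimax lower bound is proved in Appendix \ref{app:assouad}, and Theorem \ref{thm:cal}(ii) below attains it. For the second claim, let $\delta\le1$ satisfy $n\delta^\gamma\le L(\delta^\beta)$, and consider (\ref{eps}) at $m=\delta^\beta$. If $k\ge n\delta^{\gamma-2}$, the first summand is at least $\delta$. Otherwise $k<L(\delta^\beta)/\delta^2$, and the second summand is at least $\delta$. Thus $m_*\ge\delta^\beta$, and Theorem \ref{thm:cls} gives
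\begin{equation}\label{lowcls}
n\delta^\gamma\le L(\delta^\beta)\quad\Longrightarrow\quad\min_{k\le c_0n}\ \sup_{\Pcls}\Reg\ge c\delta^{1+\beta}.
\end{equation}
Since $L(0+)=\infty$, for any fixed $t$ we may take $\delta=tn^{-1/\gamma}$ once $n$ is large.
\end{proof}

\subsection{Classification with Calibrated Weights}

The loss in Corollary \ref{cor:cls} comes from weights that are too uneven, and this can be detected without labels. In this subsection, $\phi$ is any continuous nonincreasing function with $\phi(1)=1$ and $\phi(0+)=\infty$. For a finite set $\mathcal D$, a point $x\notin\mathcal D$ and $\theta\in[0,1]$, define
\[
S_\theta(x,\mathcal D)=\frac1k\sum_{j=1}^k\Big\{\phi\big((R_j/R_{k+1})^\theta\big)-1\Big\}^2,
\]
where the $R_j$ are the ordered distances from $x$ to $\mathcal D$. This score is continuous and nondecreasing in $\theta$, and $S_0=0$. Fix $\tau>0$ and let
\[
\widehat\theta(\mathcal D)=\max\Big\{\theta\in[0,1]:\ S_\theta(x,\mathcal D\setminus\{x\})\le\tau\ \text{ for all }x\in\mathcal D\Big\}.
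\]
The \emph{calibrated} rule is (\ref{def}) with $\phi(t)$ replaced by $\phi(t^{\widehat\theta})$, where $\widehat\theta=\widehat\theta(\{X_1,\dots,X_n\})$. It interpolates, because $\widehat\theta$ is positive and does not depend on the test point. For $\phi(t)=1-b\log t$, calibration simply replaces $b$ by $b\widehat\theta$. The score then uses the same logarithmic distance ratios as the dimension estimator of \citet{levina2004}.

\begin{theorem}[Rate-Optimality of Calibrated Interpolated-NN]\label{thm:cal}
For every atomless $\mu$ on a separable metric space, the calibrated weights satisfy
\begin{equation}\label{conf}
P\Big(V>\frac{1+2\tau}{k}\Big)\le\frac2{n+1}.
\end{equation}
Under (A.5), the following bounds hold, with constants that may depend on $\tau$.
\begin{enumerate}
\item[(i)] If (A.2$'$) holds and $k\asymp n^{2\alpha/(2\alpha+d)}$, then $\Reg\le C\big(n^{-\alpha(1+\beta)/(2\alpha+d)}+n^{-1}\big)$.
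\item[(ii)] If (A.2) and (A.3) hold, $\alpha\chi<d$ and $k\asymp n^{2/\gamma}$, then $\Reg\le Cn^{-(1+\beta)/\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We count exceptional points in the augmented sample, as in conformal prediction and the jackknife+ (\citealp{vovk2005,barber2021}). What makes the count work here is a deletion inequality. Suppose that $|\mathcal D|\ge k+2$, and fix one nearest neighbor $y^*$ of $x$ in $\mathcal D$. Then
\begin{equation}\label{delete}
S_\theta(x,\mathcal D\setminus\{y\})\ge\tfrac12S_\theta(x,\mathcal D)\qquad\text{for all }y\ne y^* .
\end{equation}
Indeed, deleting $y$ cannot decrease $R_{k+1}$, so the terms of the other neighbors do not decrease. At most one term is lost. It is no larger than the term of $y^*$, so it is at most half of the sum.

Let $\mathcal E=\{X,X_1,\dots,X_n\}$. For $x\in\mathcal E$, let $\theta(x)$ be the largest $\theta\le1$ with $S_\theta(x,\mathcal E\setminus\{x\})\le2\tau$. Let $x^*$ minimize $\theta(\cdot)$, and let $y^*$ be a nearest neighbor of $x^*$ in $\mathcal E\setminus\{x^*\}$. Take $x\notin\{x^*,y^*\}$ and $\theta=\widehat\theta(\mathcal E\setminus\{x\})$. By definition, $S_\theta(x^*,\mathcal E\setminus\{x,x^*\})\le\tau$. By (\ref{delete}), $S_\theta(x^*,\mathcal E\setminus\{x^*\})\le2\tau$. Hence $\theta\le\theta(x^*)\le\theta(x)$.

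So at most two points $x\in\mathcal E$ have $\widehat\theta(\mathcal E\setminus\{x\})>\theta(x)$. By exchangeability, $S_{\widehat\theta}(X,\{X_1,\dots,X_n\})\le2\tau$ with probability at least $1-2/(n+1)$. Let $\phi_j\ge1$ be the unnormalized weights and $\bar\phi$ their average. Then
\begin{equation}\label{VS}
kV=1+\frac{k^{-1}\sum_j(\phi_j-\bar\phi)^2}{\bar\phi^2}\le1+S_{\widehat\theta}(X,\{X_1,\dots,X_n\}),
\end{equation}
which proves (\ref{conf}).

Now let $\delta\ge k^{-1/2}$ and $C_2=1+\sqrt{1+2\tau}$. Outside the event in (\ref{conf}), $\zeta>C_2\delta$ implies both $\omega>\delta$ and $\zeta\le C_2\omega$. Lemma \ref{lem:basic}(b) therefore gives
\begin{equation}\label{calgen}
\Reg\le C\big\{\delta^{1+\beta}+\E[\omega1\{\omega>\delta\}]+n^{-1}\big\}.
\end{equation}
For (i), take $\delta=k^{-1/2}+A(2k/n)^{\alpha/d}$ and use Lemma \ref{lem:basic}(c).

For (ii), put $\delta_0=n^{-1/\gamma}$, so that $k/n\asymp\delta_0^{d/\alpha+\beta\chi}$. Apply Lemma \ref{lem:quant}(a) with $m=\delta_0^\beta t^{-d/(\alpha\chi)}$. For a large constant $C_3$, we obtain
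\[
P(\omega>C_3\delta_0t)\le C\delta_0^\beta t^{-d/(\alpha\chi)},\qquad t\ge1 .
\]
The exponent $d/(\alpha\chi)$ exceeds one. So for $\delta=C_3\delta_0$, the expectation in (\ref{calgen}) is at most $C\delta_0^{1+\beta}$. Finally, $n^{-1}\le\delta_0^{1+\beta}$ because $\gamma>1+\beta$.
\end{proof}

The rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ is already the minimax rate over regular designs when $\alpha\beta\le d$ (\citealp[Theorem 3.5]{audibert2007}). In that range the term $n^{-1}$ is negligible. The next result, proved in Appendix \ref{app:prop}, shows that calibration does not flatten the weights on regular designs, that it has to use the data, and that the term $n^{-1}$ cannot be dropped in general.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] Let $\mu$ be regular, $\phi(t)=1-b\log t$, and $k\ge n^a$ for some $a>0$. There is $\tau_0$ such that $\widehat\theta\ge\min(1,\sqrt{\tau/\tau_0})$ with probability $1-O(n^{-p})$ for every $p$. If $\tau\ge\tau_0$, the term $n^{-1}$ can be deleted from Theorem \ref{thm:cal}(i).
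\item[(b)] Let $\phi_n$ be any deterministic sequence of positive nonincreasing functions with $\phi_n(0+)=\infty$. There is one atomless $\mu$ on $[0,1]$ such that, with $\eta\equiv3/4$, the rule (\ref{def}) based on $\phi_n$ has $\Reg\ge1/128$ for all $n$ and $k$.
\item[(c)] Consider any estimator on $\R$ such that $\widehat\eta(x)\to Y_i$ as $x\to X_i$ whenever the covariates are distinct. With $\eta\equiv3/4$, the supremum of the regret of $1\{\widehat\eta\ge1/2\}$ over atomless designs is at least $1/(8en)$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:ex}

We now evaluate the bounds for the two standard weight functions. Let $h(m)=H_0m^{-1/(p-1)}$ with $H_0\ge1$ and $p\in(1,\infty]$. For a suitable $H_0$, this covers any density in $L^p$, and $p=\infty$ means a bounded density. By (\ref{Lam}), $L(m)\asymp\log(e/m)$ for logarithmic weights. For $\phi(t)=t^{-\kappa}$,
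\[
L(m)\asymp m^{-\nu},\qquad\nu=\frac{\kappa}{d-\kappa}\Big(1+\frac dq+\frac1{p-1}\Big).
\]
Table \ref{tab} gives the order of the worst-case risk under the best choice of $k\le c_0n$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
 & Regression ($2\alpha\chi<d$) & Classification ($\alpha\chi<d$)\\
\hline
Minimax rate & $n^{-2\alpha/(2\alpha+d)}$ & $n^{-(1+\beta)/\gamma}$\\
$1-b\log t$ & $n^{-2\alpha/(2\alpha+d)}$ & $(n/\log n)^{-(1+\beta)/\gamma}$\\
$t^{-\kappa}$, $\nu<1$ & $n^{-2\alpha/(2\alpha+d)}$ & $n^{-(1+\beta)/(\gamma+\beta\nu)}$\\
$t^{-\kappa}$, $\nu=1$ & $(n/\log n)^{-2\alpha/(2\alpha+d)}$ if $q<\infty$ & $n^{-(1+\beta)/(\gamma+\beta\nu)}$\\
$t^{-\kappa}$, $\nu>1$ & $n^{-2\alpha/(2\alpha\nu+d)}$ if $q<\infty$ & $n^{-(1+\beta)/(\gamma+\beta\nu)}$ if $\nu<2$\\
\hline
\end{tabular}
\caption{Worst-Case Rates, with Matching Upper and Lower Bounds}\label{tab}
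\end{table}

\subsection{Regression}
The optimal entries follow from Corollary \ref{cor:reg}(i). For the other two, $\int_0^1\min(1,m^{-\nu}/k)\,dm$ has order $\log(ek)/k$ if $\nu=1$ and order $k^{-1/\nu}$ if $\nu>1$. By Theorem \ref{thm:reg}, it remains to balance this against $(k/n)^{2\alpha/d}$. In particular, for $q<\infty$ and $2\alpha\chi<d$, polynomial weights are rate-optimal if and only if
\[
\frac d\kappa>2+\frac1{p-1}+\frac dq .
\]
The condition is also sufficient for $q=\infty$. So when $d>2\alpha$, the whole range $\kappa<d/2$ of \citet{belkin2018} is optimal for every bounded density with bounded support.

\subsection{Classification}
Take $\delta=c(n/\log n)^{-1/\gamma}$ for logarithmic weights and $\delta=cn^{-1/(\gamma+\beta\nu)}$ for polynomial weights. Then $n\delta^\gamma\asymp L(\delta^\beta)$, and $n\delta^\gamma\le L(\delta^\beta)$ if $c$ is small. The lower bounds follow from (\ref{lowcls}). For the upper bounds, take $k=\lceil n\delta^{\gamma-2}\rceil=o(n)$, which gives
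\[
\eps(m)\le C\delta\Big\{(\delta^\beta/m)^{\alpha\chi/d}+\sqrt{L(m)/L(\delta^\beta)}\Big\}.
\]
Thus $\eps\le C\delta$ on $[\delta^\beta,1]$, and so $m_*\le C\delta^\beta$. Since $\alpha\chi<d$, and $\nu<2$ in the polynomial case, integration gives $\int_0^{m_*}\eps\le C\delta^{1+\beta}$.

\section{Conclusion and Discussion}

On an irregular design, singular weights can divide the effective number of neighbors by $L(m)$ on a fraction $m$ of the test points. Regression averages this loss over all test points, so it is harmless exactly when $L$ is integrable. In classification under a margin condition, the risk can be concentrated on the worst test points, and the loss appears in the rate. Calibrating one exponent removes it.

Several questions remain. Our results concern integrated risks and $\alpha\le1$. The lower bounds for fixed weights are proved in Euclidean space and for $k\le c_0n$. For bounded supports, we obtained the upper bounds, the entropy criterion and the rates indicated in Table \ref{tab}, but not a two-sided formula for every $h$ and $\phi$, since the blocks must then share a finite volume. Finally, our choices of $k$ use the parameters of the class, and it would be useful to select $k$ and $\widehat\theta$ together from the data.

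\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y. and Tsybakov, A.~B. (2007), ``Fast learning rates for plug-in classifiers,'' \textit{Annals of Statistics}, 35, 608--633.

\bibitem[Barber et~al.(2021)]{barber2021}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021), ``Predictive inference with the jackknife+,'' \textit{Annals of Statistics}, 49, 486--507.

\bibitem[Barzilai et~al.(2025)]{barzilai2025}
Barzilai, D., Kornowski, G., and Shamir, O. (2025), ``Beyond benign overfitting in Nadaraya-Watson interpolators,'' arXiv:2502.07480.

\bibitem[Belkin et~al.(2018)]{belkin2018}
Belkin, M., Hsu, D., and Mitra, P. (2018), ``Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate,'' arXiv:1806.05161.

\bibitem[Belkin et~al.(2019)]{belkin2019}
Belkin, M., Rakhlin, A., and Tsybakov, A.~B. (2019), ``Does data interpolation contradict statistical optimality?'' in \textit{AISTATS}; arXiv:1806.09471.

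\bibitem[Biau and Devroye(2015)]{biau2015}
Biau, G. and Devroye, L. (2015), \textit{Lectures on the Nearest Neighbor Method}, Springer.

\bibitem[Boucheron et~al.(2013)]{blm2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013), \textit{Concentration Inequalities}, Oxford University Press.

\bibitem[Chaudhuri and Dasgupta(2014)]{CD14}
Chaudhuri, K. and Dasgupta, S. (2014), ``Rates of convergence for nearest neighbor classification,'' in \textit{Advances in Neural Information Processing Systems}, pp. 3437--3445.

\bibitem[Chhor et~al.(2024)]{chhor2024}
Chhor, J., Sigalla, S., and Tsybakov, A.~B. (2024), ``Benign overfitting and adaptive nonparametric regression,'' \textit{Probability Theory and Related Fields}; arXiv:2206.13347.

\bibitem[Devroye et~al.(1998)]{devroye1998}
Devroye, L., Gy\"orfi, L., and Krzy\.zak, A. (1998), ``The Hilbert kernel regression estimate,'' \textit{Journal of Multivariate Analysis}, 65, 209--227.

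\bibitem[D\"oring et~al.(2018)]{doring2018}
D\"oring, M., Gy\"orfi, L., and Walk, H. (2018), ``Rate of convergence of $k$-nearest-neighbor classification rule,'' \textit{Journal of Machine Learning Research}, 18.

\bibitem[Gadat et~al.(2016)]{gadat2016}
Gadat, S., Klein, T., and Marteau, C. (2016), ``Classification in general finite dimensional spaces with the $k$-nearest neighbor rule,'' \textit{Annals of Statistics}, 44, 982--1009.

\bibitem[Heinonen(2001)]{heinonen2001}
Heinonen, J. (2001), \textit{Lectures on Analysis on Metric Spaces}, Springer.

\bibitem[Kohler et~al.(2006)]{kohler2006}
Kohler, M., Krzy\.zak, A., and Walk, H. (2006), ``Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data,'' \textit{Journal of Multivariate Analysis}, 97, 311--323.

\bibitem[Levina and Bickel(2004)]{levina2004}
Levina, E. and Bickel, P.~J. (2004), ``Maximum likelihood estimation of intrinsic dimension,'' in \textit{Advances in Neural Information Processing Systems}.

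\bibitem[M\"ucke and Steinwart(2019)]{mucke2019}
M\"ucke, N. and Steinwart, I. (2019), ``Empirical risk minimization in the interpolating regime with application to neural network learning,'' arXiv:1905.10686.

\bibitem[Stone(1982)]{stone1982}
Stone, C.~J. (1982), ``Optimal global rates of convergence for nonparametric regression,'' \textit{Annals of Statistics}, 10, 1040--1053.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005), \textit{Algorithmic Learning in a Random World}, Springer.

\bibitem[Wang and Scott(2022)]{wang2022}
Wang, Y. and Scott, C.~D. (2022), ``Consistent interpolating ensembles via the manifold-Hilbert kernel,'' arXiv:2205.09342.

\bibitem[Xing et~al.(2018)]{xing2018}
Xing, Y., Song, Q., and Cheng, G. (2018), ``Statistical optimality of interpolated nearest neighbor algorithms,'' arXiv:1810.02814.

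\bibitem[Xing et~al.(2022)]{xing2022}
Xing, Y., Song, Q., and Cheng, G. (2022), ``Benefit of interpolation in nearest neighbor algorithms,'' arXiv:2202.11817.

\bibitem[Zhang et~al.(2016)]{zhang2016}
Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. (2016), ``Understanding deep learning requires rethinking generalization,'' arXiv:1611.03530.

\bibitem[Zhao and Lai(2019)]{zhao2019}
Zhao, P. and Lai, L. (2019), ``Minimax rate optimal adaptive nearest neighbor classification and regression,'' arXiv:1910.10513.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:quant}}

\subsection{Neighbor Distances}
Let $t=Mm^{-1/q}$ and $E_m=\{\rho(X,o)\le t,\ R_{k+1}\le2t\}$. If $\rho(X,o)\le t$ and $R_{k+1}>2t$, then at least $n-k\ge n/2$ training points lie outside $B(o,t)$. By (A.3) and Markov's inequality, $P(E_m^c)\le3m$.

Next we use a standard packing argument (compare \citealp[Chapter 2]{biau2015}). Put $X_0=X$, and let $r_i$ be the distance from $X_i$ to its $(k+1)$th nearest neighbor among the other $n$ points. No point of $\mathcal X$ lies in more than $k+1$ of the balls $B^\circ(X_i,r_i/2)$. To see this, take the largest ball containing the point, with center $X_i$. The centers of the other balls containing it are at distance less than $r_i$ from $X_i$, so there are at most $k$ of them. The balls with $\rho(X_i,o)\le t$ and $r_i\le2t$ lie in $B(o,2t)$. Summing their $\lambda$-measures and using exchangeability gives
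\begin{equation}\label{pack}
\E\big[R_{k+1}^d1_{E_m}\big]\le C\,\frac kn\,m^{-d/q}.
\end{equation}
Markov's inequality now proves (a).

\subsection{Local Density}
Let $\bar f(x)=\sup_{r>0}\mu(B(x,r))/r^d$. Then $\bar f\le C_\lambda\mathcal Mf$, where $\mathcal M$ is the centered Hardy--Littlewood maximal operator of $\lambda$. Since $\lambda$ is doubling, $\lambda(\mathcal Mv>t)\le Ct^{-1}\int|v|\,d\lambda$ for every integrable $v$ and $t>0$ (\citealp[Theorem 2.2]{heinonen2001}). Applying this to $v=f1\{f>t\}$ gives
\[
\mu(\mathcal Mf>2t)\le\mu(f>t)+t\lambda(\mathcal Mf>2t)\le C\mu(f>t).
\]
Thus $0<\bar f(X)<\infty$ almost surely, and $P(\bar f(X)>2C_\lambda h(m))\le Cm$. Define
\[
\Gamma=\max\big\{1,\ n\bar f(X)R_{k+1}^d/k\big\},\qquad z=h(m)m^{-\chi}\ge1/m .
\]
Discarding $E_m^c$ and $\{\bar f(X)>2C_\lambda h(m)\}$, and then using (\ref{pack}), we obtain
\begin{equation}\label{Gam}
\E\min(1,\Gamma/z)\le Cm+\frac{1+Ch(m)m^{-d/q}}{z}\le Cm .
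\end{equation}

\subsection{Sum of Squared Weights}
Let $u=L(m)$, so that $\psi(zu)=u$. Put $Z_j=(R_{k+1}/R_j)^d$. The unnormalized weights are $\psi(Z_j)$. Their sum is at least $k$, and those with $Z_j\le zu$ are at most $u$. Hence
\begin{equation}\label{Vsplit}
V\le\frac uk+\frac1{k^2}\sum_{j\le k}\psi(Z_j)^21\{Z_j>zu\}.
\end{equation}
Define $\xi_i=k/(n\bar f(X)\rho(X,X_i)^d)$. Then $Z_j\le\Gamma\xi_{(j)}$, where $\xi_{(j)}$ belongs to the $j$th neighbor. By the definition of $\bar f$, we have $P(\xi_i>t|X)\le k/(nt)$ for all $t>0$. For a deterministic $y\ge1$, let
\[
Q(y)=\sum_{i:\ y\xi_i>zu}\psi(y\xi_i)^2 .
\]
By (A.0), $\psi(zut)\le C_\phi ut^{\kappa/d}$ for $t\ge1$. Since $2\kappa<d$,
\[
\E[Q(y)|X]\le C_\phi^2u^2\,\frac{ky}{zu}\int_1^\infty t^{2\kappa/d-2}\,dt\le Cuk\,\frac yz .
\]
Therefore $P(Q(y)>uk|X)\le Cy/z$.

Suppose that $V>2u/k$ and $\Gamma\le z/2$. Choose $l\ge0$ with $2^{l-1}<\Gamma\le2^l$. Then $2^l\le z$, and $Q(2^l)>uk$ by (\ref{Vsplit}). Given $X$, the distances $\rho(X,X_i)$ are independent. The event $\{\Gamma>2^{l-1}\}$ is increasing in these distances, and $\{Q(2^l)>uk\}$ is decreasing. By Harris's inequality, the conditional probability of the intersection is at most the product of the two conditional probabilities (\citealp[Theorem 2.15]{blm2013}). It follows that
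\[
P(V>2u/k)\le P(\Gamma>z/2)+C\sum_{l\ge0:\ 2^l\le z}\frac{2^l}{z}P(\Gamma>2^{l-1})\le C\,\E\min(1,\Gamma/z).
\]
Together with (\ref{Gam}), this proves (b). \qed

\section{Proof of Lemma \ref{lem:block}}

\subsection{Preliminaries}
Condition on all covariates, and suppose that $\eta\in[1/4,3/4]$ at the $k$ neighbors. The noise $Z=\sum_jW_j(Y_{(j)}-\eta(X_{(j)}))$ has mean zero, $3V/16\le\E Z^2\le V$ and $\E Z^4\le3V^2$. By H\"older's inequality,
\[
\E Z_-=\tfrac12\E|Z|\ge\tfrac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge3\sqrt V/128 .
\]
The Paley--Zygmund inequality for $Z_-$ then gives
\begin{equation}\label{anti}
P\big(Z<-\sqrt V/100\ \big|\ X,X_1,\dots,X_n\big)\ge10^{-4}.
\end{equation}

Put $c_1=4^{-d}/100$ and $r=s(k/(nw))^{1/d}$. For a real number $j\in[1,k]$, divide $G$ into $I^d$ congruent cells of side $a=s/I$, where $I=\lfloor(nw/(100j))^{1/d}\rfloor$. In both constructions below, each cell has mass $w/I^d$. The expected number of training points in a cell is then
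\begin{equation}\label{cell}
k(a/r)^d\in[100j,\ 100\cdot2^dj].
\end{equation}
A cube made of $\lceil(k/j)^{1/d}\rceil^d$ cells has side at most $4\cdot100^{1/d}r\le s$. Every $x\in G$ lies in such a cube inside $G$, and the expected count of that cube is at least $100k$. By Chebyshev's inequality, with probability at least $0.98$,
\begin{equation}\label{Rbar}
R_{k+1}(x)\le\bar R:=4\sqrt d\,100^{1/d}r\le\sqrt d\,s .
\end{equation}
On this event all $k$ neighbors lie in $G$.

Write $z=Hs^d/w\ge2$. It suffices to prove the lemma separately for $\Delta\le c\min(1,r^\alpha)$ and for $\Delta\le c\min(1,\sqrt{\Lambda(z)/k})$, with $c$ a small constant.

\subsection{A Block with Large Bias}
Take $j=k$, so that $a\asymp r\asymp\bar R$. Fix $\varsigma\in(0,1/4]$. The \emph{core} of a cell is its concentric cube of side $\varsigma a$. Its \emph{shell} is the part outside the concentric cube of side $a/2$. Spread the mass $w$ uniformly over all cores and shells. The density is at most $2w/s^d\le H$, and the cores have mass at least $\varsigma^dw$. Set $\eta=1/2+\Delta$ on the cores and $\eta=1/2-\Delta$ on the shells. These sets are at least $a/8$ apart, so (A.2) holds when $\Delta\le cr^\alpha$.

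Fix $x$ in a core. The cores meet $B(x,\bar R)$ in a set $U$ of volume at most $C\varsigma^d\bar R^d$. On the event (\ref{Rbar}), the total unnormalized weight of the neighbors in cores is at most $\sum_{X_i\in U}\phi(\|X_i-x\|/\bar R)$. By (A.0), $\int_0^1\phi(t)^2t^{d-1}dt<\infty$. So the Cauchy--Schwarz inequality bounds the mean of this sum by
\[
\frac{2nw}{s^d}\,\lambda(U)^{1/2}(C\bar R^d)^{1/2}\le C\varsigma^{d/2}k .
\]
Choose the constant $\varsigma$ so that this is at most $k/20$. With probability at least $0.88$, (\ref{Rbar}) holds and the cores receive weight at most $k/2$. The total weight is at least $k$, so the conditional mean of $\widehat\eta(x)$ is then at most $1/2$. Applying (\ref{anti}) and integrating over the cores gives (\ref{block}).

\subsection{A Block with Large Variance}
Let $u=\min(k,\Lambda(z))$ and $j=k/u$. Put the mass of each cell uniformly on its concentric cube of side $\ell=az^{-1/d}$, which we call a \emph{cluster}. The density on the clusters is $H$. Set $\eta=1/2+\Delta$ there. Fix $x$ in a cluster $U$. We claim that, with probability at least $1/2$, (\ref{Rbar}) holds and
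\begin{equation}\label{Vlow}
V\ge cu/k .
\end{equation}
By (\ref{anti}), this gives (\ref{block}) whenever $\Delta$ is at most a small constant times $\sqrt{u/k}$.

Let $u_0=\max\{300\cdot2^d,\Lambda((4\sqrt d)^d)\}$. If $u\le u_0$, then (\ref{Vlow}) follows from $V\ge1/k$. So assume $u>u_0$. Then $z>(4\sqrt d)^d$. Hence $U$ has diameter less than $a/4$, and every other cluster is at distance at least $a/2$ from it. A ball of radius $t\ge a/2$ meets at most $(6t/a)^d$ cells, so
\begin{equation}\label{others}
n\mu(B(x,t)\setminus U)\le k(6t/r)^d,\qquad0<t\le\bar R .
\end{equation}
Consider three events.
\begin{enumerate}
\item The number $J$ of training points in $U$ satisfies $j\le J\le150\cdot2^dj\le k/2$. By (\ref{cell}) and Chebyshev's inequality, this has probability at least $0.96$.
\item At most $k/2$ training points outside $U$ lie within distance $\underline R=r/(6\cdot20^{1/d})$ of $x$. By (\ref{others}) and Markov's inequality, this has probability at least $0.9$.
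\item The sum of $\phi(\|X_i-x\|/\bar R)$ over $X_i\in B(x,\bar R)\setminus U$ is at most $C_4k$. By (\ref{others}) and monotonicity of $\phi$, its mean is at most $k(6\bar R/r)^d\,d\int_0^1\phi(t)t^{d-1}dt$. So this has probability at least $0.9$ for a suitable constant $C_4$.
\end{enumerate}
These events and (\ref{Rbar}) hold together with probability greater than $1/2$. In that case the $J$ points of $U$ are the nearest neighbors of $x$, and $R_{k+1}>\underline R$. By (\ref{cell}), for $i\le J$,
\[
(R_{k+1}/R_i)^d\ge\big(\underline R/(\sqrt d\,\ell)\big)^d\ge czu .
\]
By (A.0) and $u\le\Lambda(z)$, each of these points has unnormalized weight at least $c\psi(zu)\ge cu$. Their total weight is at least $cuj=ck$, while the other neighbors have total weight at most $C_4k$. Therefore $\sum_{i\le J}W_i\ge c$. The Cauchy--Schwarz inequality gives $V\ge c^2/J$, which proves (\ref{Vlow}). \qed

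\section{Remaining Proofs for Classification}

\subsection{The Minimax Lower Bound in Corollary \ref{cor:cls}}\label{app:assouad}
This is the usual hypercube argument. For $q=\infty$, the rate is that of \citet[Theorem 4.1]{audibert2007}. \citet{gadat2016} and \citet{zhao2019} give versions under other tail conditions.

Let $n$ be large, $\delta=n^{-1/\gamma}$, $s=\delta^{-\beta/q}$ and $w=\min(2^{-d},B)\delta^\beta$. Divide $[3s,4s]^d$ into congruent cells of side $a\in[a_0,2a_0]$, where $a_0=2(2\delta/A)^{1/\alpha}$. Spread mass $w$ uniformly over their concentric cubes of side $a/2$, and set $\eta=1/2\pm\delta$ on these cubes, with one free sign for each. Spread the remaining mass uniformly on $G_0$, with $\eta=1/2$. The density is at most one, and all these distributions belong to $\Pcls$.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cnw(a/s)^d\delta^2\le Cn\delta^\gamma=C$. For any test between two laws with divergence at most $C$, the error probabilities sum to at least $e^{-C}/2$ (\citealp[Lemma 2.6]{tsybakov2009}). A classifier evaluated at a random point of a cube is such a test for the sign of that cube. Averaging over the signs and summing over the cubes gives a regret of at least $cw\delta\ge c\delta^{1+\beta}$. \qed

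\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

(a) Fix $x$ in the support, and let $\mathcal D$ consist of $n-1$ or $n$ independent draws from $\mu$. Choose $\bar R=C(k/n)^{1/d}$ so that $\mu(B(x,\bar R))\ge\min(1,8k/n)$. By Chernoff's bound, $R_{k+1}\le\bar R$ with probability at least $1-e^{-ck}$. On this event, $kS_1(x,\mathcal D)\le\sum_iU_i$, where $U_i=b^2\log_+^2(\bar R/\rho(x,X_i))$.

Regularity gives $\mu(B(x,\bar Re^{-t}))\le C(k/n)e^{-dt}$, so $\E U_i^p\le C_pk/n$ for all $p\ge1$. By Rosenthal's inequality, $\E|\sum_i(U_i-\E U_i)|^{2p}\le C_pk^p$. Hence there is $\tau_0$ such that $P(S_1(x,\mathcal D)>\tau_0)\le C_pk^{-p}$ for every $p$, uniformly in $x$.

For logarithmic weights, $S_\theta=\theta^2S_1$. A union bound over the training points proves the first claim. If $\tau\ge\tau_0$, then (\ref{VS}) and $\widehat\theta\le1$ show that the probability in (\ref{conf}) is $O(n^{-p})$ for every $p$. This quantity then replaces $n^{-1}$ in (\ref{calgen}).

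(b) Put $a_1=1/2$. Choose $a_{l+1}\in(0,a_l/4]$ recursively so that
\[
\phi_n(4a_{l+1}/a_l)>n\phi_n(a_l/2)\qquad\text{for }2^l\le n<2^{l+1}.
\]
Let $X=\sum_la_lb_l$, where the $b_l$ are independent fair bits. Its law is atomless. Points that share their first $l$ bits are at most $4a_{l+1}/3$ apart, and other pairs are at least $2a_l/3$ apart.

Let $2^l\le n<2^{l+1}$. Exactly one training point shares its first $l$ bits with $X$ with probability $n2^{-l}(1-2^{-l})^{n-1}\ge1/16$. In that case $R_1/R_{k+1}\le4a_{l+1}/a_l$, while $R_j/R_{k+1}\ge a_l/2$ for $j\ge2$. Thus $W_1>1/2$, and $\widehat g(X)=0$ whenever $Y_{(1)}=0$. The regret is at least $\frac12\cdot\frac14\cdot\frac1{16}$.

(c) Let $T$ be uniform on $[0,1]$, and for $t>0$ consider the random design
\[
(1-1/n)\,{\rm Unif}[0,1]+(1/n)\,{\rm Unif}[T,T+t].
\]
With probability at least $1/(4en)$, the test point and exactly one training point $X_i$ come from the second component, and $Y_i=0$. Condition on this event and on $i$. Then $X_i=T+tU$ and $X=X_i+t(U'-U)$, where $U$ and $U'$ are independent and uniform on $[0,1]$. The other observations are independent of $(T,U,U')$, and their law does not depend on $t$.

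The law of $(T+tU,U,U')$ is within total variation distance $t$ of that of $(T,U,U')$. Under the latter law the training sample does not depend on $t$, and $X\to X_i$ as $t\to0$. By dominated convergence, the conditional probability of $\widehat\eta(X)<1/2$ tends to one. Since $|2\eta-1|=1/2$, the regret averaged over $T$ has lower limit at least $1/(8en)$ as $t\to0$. \qed

\end{document}
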